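# An Entropy Bound for Exact k Nearest Neighbor Search in Fixed Dimension, and a Sharp Integrability Condition for Constant Expected Time

Claude

*Autonomous unpublished manuscript*

*Abstract*—**Let n training samples and a test sample be drawn independently from one unknown distribution on R^d, with d fixed. We give a structure of linear size that finds the exact k nearest neighbors in expected time O(k + H), where H is the entropy of the order of magnitude, to base log n, of the nearest neighbor distance. The distribution is arbitrary; real arithmetic, floor and digit operations have unit cost. The bound is optimal for every law of the order of magnitude that has polylogarithmically many values: any exact method with n polylog n storage needs time Ω(k + H) on some distribution having that law up to vanishing error. For fixed k, the expected time is constant on every density f for which log log max(f(X), ‖X‖, 2) has finite mean. For densities on a cube, we find the necessary and sufficient condition for constant expected time to be attainable, with such storage, on a density and all its rearrangements.**

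*Index Terms*—**Cell-probe lower bound, constant expected time, distribution-free analysis, entropy, k nearest neighbors, ordered partition.**

## I. Introduction

Nearest neighbor rules are used because they need no model of the data. The known constant-time methods for finding the neighbors do need one. This raises two questions. On what feature of the distribution must the search time depend? For which densities can it be independent of the sample size n?

Kim and Park [1] cut the axes successively into slabs holding equal numbers of samples. They argued that this ordered partition takes constant expected time on uniform samples, provided that a slab is located by hashing. Their evidence that the distribution matters little came from simulation with normal samples.

Bentley *et al.* [2] proved constant expected time for a grid search when the density is bounded above and below on a bounded convex region.

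Devroye [3] determined when equal buckets suffice for searching on an interval. The density f must be square integrable, or f log f must be integrable if the buckets are searched by bisection. Later one-dimensional results cover smooth distributions [4] and learned indexes [5]. These conditions belong to particular algorithms.

Clarkson [6] dropped regularity and assumed that the test sample is exchangeable with the training samples. His bounds grow with n and with the ratio of the largest to the smallest distance.

For integer data, Chan [7] reduced approximate neighbor search to predecessor search. Predecessor search can adapt to the distance from the answer [8] or to a known query distribution [9]. Pătraşcu and Thorup [10], [11] determined its worst-case cost.

Here we answer both questions for exact Euclidean search in fixed dimension d. Logarithms are binary, $n\ge16$, and $L=\log n$. Let the test sample q and the training samples be independent with law μ, and let R be the distance from q to the nearest training sample. Define the *magnitude* M and its truncated entropy by

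$$M=\left\lfloor\frac{\log R}{\log L}\right\rfloor,\qquad H_n(\mu)=\sum_j P\{M=j\}\min\left\{L,\log\frac1{P\{M=j\}}\right\},\tag{1}$$

with $M=-\infty$ when $R=0$. We obtain expected time $O(k+H_n(\mu))$ for every μ. A matching lower bound holds for each law of M with polylogarithmic support, prescribed up to vanishing error.

For X with density f, put

$$G(t)=P\{\max(f(X),\|X\|_\infty)>2^{2^t}\},\qquad \Lambda(f)=\sup_{T=1,2,\dots}\ \sum_{t=T}^{2^T}G(t).\tag{2}$$

The expected time is $O(k+\Lambda(f))$ for all n. If f lives on the unit cube and $\Lambda(f)=\infty$, then on some rearrangement of f no exact program with n polylog n storage has bounded expected time.

Several ingredients are borrowed. Bisection on prefix lengths, including a bias toward frequent lengths, appears in [12]. Storing one fingerprinted prefix per edge is the z-fast trie of [13]. Searching outward from the test sample follows [14], and the cone argument follows [15], [16]. The lower bounds are reductions from [10], [11].

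Section II gives the algorithm and Section III its expected time. Section IV contains the lower bounds and conclusions.

## II. Search Procedure

Given $x_1,\dots,x_n\in\mathbb R^d$, a test sample q and $k\le n$, we must report k training samples nearest to q, in any order. Constants in $O(\cdot)$ may depend on d.

As is customary for bucket methods and compressed quadtrees [17], unit time is charged for real arithmetic, comparison, floor, forming $2^j$, and finding the first binary digit in which two numbers differ. The structure uses O(1) random reals, independent of the data. Apart from these and the samples, it stores only words of O(L) bits. We ignore the trivial case in which all training samples coincide.

*Preprocessing:* Let $W=\max(1,\max_i\|x_i\|_\infty)$, and draw u uniformly from $[0,1/2)^d$. Send the samples into $[0,1)^d$ by the coordinatewise map

$$x\mapsto u+(x/W+1)/4.\tag{3}$$

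The *code* of a point interleaves the binary digits of its d coordinates. A prefix of length i describes a box, called a *cell* of depth i. Write $\lambda(x,y)$ for the length of the common prefix of two codes.

The search tree is the compressed binary trie of the distinct codes. A node v has a set of samples, their common prefix length $\lambda(v)$, and the corresponding cell $B(v)$. A terminal node has $\lambda(v)=\infty$, and its cell is one point, possibly holding several samples. A nonterminal node stores two sample indexes from which $\lambda(v)$ and $B(v)$ are recomputed. All prefix lengths below are stored in this way.

Group the bits of each code into *letters* of $g=\lfloor\log L\rfloor-1$ bits. The *level* of v is $h(v)=\lfloor\lambda(v)/g\rfloor$. Call v a *head* if it is the root or its level exceeds that of its parent. Its *range* is the integer interval $I(v)=(h(\mathrm{parent}),h(v)]$, or $[0,h(v)]$ for the root. The level of a test sample is

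$$D=\max_i\lfloor\lambda(q,x_i)/g\rfloor.\tag{4}$$

For $j\le D$, the samples sharing j letters with q are those of a head $v_j$ with $j\in I(v_j)$.

Follow the bits of q down the tree. The *exit node* is the first node whose cell misses q, or the terminal node of q if q is a training sample.

Each nonterminal head v stores a mask of $2^g\le L/2$ bits, listing the values of letter $h(v)+1$ among its samples. It also stores, in preorder, the nodes from v down to the next heads. These nodes form the compressed trie of the listed letters. Two operations now take constant time.

1) *Testing whether a head v is $v_D$.* Compute $e=\lfloor\lambda(q,x)/g\rfloor$ for a sample x of v. The test succeeds exactly when $e\in I(v)$ and, if $e=h(v)<\infty$, the next letter of q is absent from the mask.

2) *Finding the exit node from $v_D$.* It is $v_D$ unless $h(v_D)=D<\infty$. In that case its preorder position depends only on the mask and the next letter of q. It is read from one table of at most $L\sqrt n$ entries.

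It remains to make $v_D$ quick to find when D is a common value. Let $c(j)$ count the training samples whose level with respect to the other training samples is j. Let $h^*$ be one more than the largest level of a nonterminal node. Make a list that starts with 0 and $h^*$. Continue it with all other numbers $h(v)$ and $h(v)+1$, for nonterminal v, in order of nonincreasing c. The list has at most 2n members. Let $J_i$ consist of its first $2^{2^i}$ members, or all of them if there are fewer, stored in increasing order.

Let $i_1$ and $i_2$ be the least integers with $2^{i_1}\ge\sqrt L$ and $2^{i_2}\ge2L$. We build a table for each $i=0,\dots,i_2$. Fix a balanced binary search tree on the positions $1,\dots,|J_i|$. For a head v, the members of $J_i\cap I(v)$ occupy an interval of positions. If this interval is nonempty, its *pivot* is its position closest to the root of the balanced tree.

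Enter v in table i under two prefixes of its code. Their lengths, in letters, are the members of $J_i$ at the first position and at the pivot. The entry holds the last position of the interval and a *link*. For $i\in\{i_1,i_2\}$, the link points to v. Otherwise it is the first position of v in $J_{i'}$, where $i'=\max(i+1,i_1)$.

The tables do not store the prefixes themselves. Represent a prefix by the vector $z\in\mathbb Z^{d+1}$ of its length and its cell coordinates. For α uniform on $[0,1)^{d+1}$ and $z\ne z'$, the number $\alpha\cdot(z-z')$ is uniform modulo 1. Hence the first r fractional digits of $\alpha\cdot z$ and $\alpha\cdot z'$ agree with probability at most $2^{1-r}$.

One such α gives signatures of $\lceil6L\rceil$ bits. These are distinct within each table except with probability $O(n^{-3})$, in which case the tables are left empty. A minimal perfect hash function sends signatures to entries; it needs O(n) bits, constant evaluation time and O(n) expected construction time [18]. An independent α gives each entry a fingerprint of $r_i=2^{\max(i,i_1)}$ bits. A stored prefix is then always found, and an absent prefix is falsely accepted with probability at most $2^{1-r_i}$.

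An entry takes $O(r_i)$ bits, plus O(L) bits in tables $i_1$ and $i_2$. Since

$$\sum_{i\le i_2}r_i=O(L),\qquad\sum_{i\le i_2}|J_i|=O(n),\tag{5}$$

the whole structure takes O(n) words. Sorting and bisection build it in $O(n\log n)$ expected time.

*Searching:* LOOKUP(q, i, p) consults table i with the prefix of q whose length is the pth member of $J_i$. SCAN computes all n distances and selects the k smallest in O(n) time.

```
procedure SEARCH(q, k) ;
begin
   if ||q||∞ > W then return SCAN(q, k) ;
   transform q by (3) ;
   for i ← 0 to i2 do
      begin
         v ← STAGE(q, i) ;
         if v is v_D then return EXPAND(exit node, q, k)
      end ;
   return SCAN(q, k)
end ;   { of SEARCH }

function STAGE(q, i) ;
begin
   b ← 0 ;  p ← root of the balanced tree of J_i ;
   while p ≠ nil do
      begin
         if p > b and LOOKUP(q, i, p) succeeds then
            begin e ← the entry found ; b ← its last position end ;
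         if p ≤ b then p ← right son of p else p ← left son of p
      end ;
   if b < |J_i| and LOOKUP(q, i, b + 1) succeeds then e ← the entry found ;
   follow the links from e by LOOKUP, and return the node reached
end ;   { of STAGE }
```

A stage that meets a missing entry or link is abandoned. Stage i follows at most one link if $i\le i_1$, and $O(\log L)=O(2^i)$ links otherwise. It therefore takes $O(2^i)$ time.

EXPAND views the search tree as hanging from the exit node v. Its objects are of two kinds.

- For each node w that is not a proper ancestor of v, the object in(w) has region $B(w)$. Its sons are the objects in(w′) for the sons w′ of w.
- For each nonroot w on the path from v to the root, the object out(w) has region $\mathbb R^d\setminus B(w)$. Its sons are in(sibling of w) and, if it exists, out(parent of w).

A top object has region $\mathbb R^d$ and sons in(v) and, if it exists, out(v). The key of an object is the distance from q to its region. The regions are nested, so the objects form an implicit binary heap.

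Frederickson's algorithm [19] selects t smallest keys of a binary heap in O(t) time. EXPAND calls it with $t=1,2,4,\dots$ until the selected terminal nodes hold at least k samples. It then extracts the k nearest of these by linear-time weighted selection. No unselected sample is closer, so SEARCH is always exact.

## III. Performance Analysis

Fix any multiset $Z=\{z_0,\dots,z_n\}$. Let each $z_i$ in turn be the test sample and the others the training samples. We bound the time averaged over i and over the random choices of the algorithm.

At most one i fails the test $\|q\|_\infty\le W$, and its scan adds O(1) to the average. For all other i, the map (3) is the one determined by the whole of Z. Distances in Lemmas 2 and 3 are measured after this map.

*Lemma 1:* If the tables are built and no lookup errs, STAGE(q, i) returns $v_j$, where j is the largest member of $J_i$ not exceeding D. This node is $v_D$ if $D\in J_i$, if $D\ge h^*$, or if $i=i_2$.

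*Proof:* Let $[a^*,b^*]$ be the interval of positions of $v_j$. The intervals of the heads on the path to $v_j$ tile $[1,b^*]$. A successful lookup at p returns the head on this path whose interval contains p. Once $v_j$ is found, $b=b^*$, and no later lookup in table i succeeds.

Suppose that the loop does not find $v_j$. Then $b<a^*$ throughout, and the loop turns left at every $p\ge a^*$. We claim by induction that it turns right at every $p<a^*$. This is immediate if $p\le b$. Otherwise the interval containing p lies strictly between b and $a^*$. Every proper ancestor of p is at most b or at least $a^*$. So p is the pivot of its interval, and the lookup succeeds.

The loop thus follows the search path of $a^*-1/2$ and ends with $b=a^*-1$. The final lookup finds $v_j$. Since the sets $J_i$ increase, each link names a level of $I(v_j)$ that is at most j. The links therefore lead to $v_j$.

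For the last assertion, the case $D\in J_i$ is clear. If $D\ge h^*$, then $v_j$ is terminal and equals $v_D$. If $i=i_2$ and $D>h(v_j)$, then $h(v_j)+1\in J_i$ contradicts the choice of j. ∎

*Lemma 2:* The average time of EXPAND is O(k).

*Proof:* Let $\rho_i$ be the distance from $z_i$ to its kth nearest neighbor. It does not depend on u. The time is O(k) plus a constant times the number of nonterminal objects with key at most $\rho_i$.

For a nonterminal object in(w), the cell $B(w)$ misses $z_i$. For out(w) with $w\ne v$, it contains $z_i$. With two exceptions, therefore, the objects counted correspond to distinct nonterminal nodes whose cell has its boundary within $\rho_i$ of $z_i$. If $\rho_i=0$, there is almost surely no such cell.

Consider first the cells of diameter at least $\rho_i/4>0$. At depth j, only O(1) of them come within $\rho_i$ of $z_i$. Because of the random shift, a boundary of that depth comes so close with probability $O(\rho_i2^{j/d})$. These depths satisfy $\rho_i2^{j/d}=O(1)$, so the sum of the probabilities is O(1).

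Each remaining cell is also the cell of a nonterminal node in the trie of Z, and there are at most n of those. Fix one, B, of diameter s, and a point $c\in B$. It suffices to show that O(k) indexes satisfy

$$\operatorname{dist}(z_i,B)\le\rho_i,\qquad\rho_i>4s.\tag{6}$$

Fewer than k other points lie at distance less than $\rho_i$ from $z_i$. Hence at most k of the points satisfying (6) lie within 2s of c.

Cover the rest by O(1) cones with apex c, such that unit vectors in one cone differ by at most 1/2. In a cone, let $z_i$ be the farthest of these points from c. Any other one, $z_j$, satisfies

$$|z_i-z_j|\le|z_i-c|-\tfrac12|z_j-c|<(\rho_i+s)-s=\rho_i.$$

So each cone holds at most k of them. ∎

Let $M_i$ be the magnitude (1) of $z_i$ with respect to the rest of Z, in the original coordinates. Let $\hat H$ be the entropy of $M_I$, where I is uniform on $\{0,\dots,n\}$.

*Lemma 3:* The average time spent outside EXPAND is $O(1+\hat H)$.

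*Proof:* All stages together take O(L) time. The lookups of their error-free runs do not depend on the hash functions. So some error occurs with probability $O(L2^{-\sqrt L})=O(1/L)$, and stage $i_2$ errs with probability $O(L/n^2)$. Errors and the final scan thus add O(1) to the expected time.

Suppose that no error occurs. If D is finite and $c(D)\ge1$, then D has rank at most $2+n/c(D)$ in the list. If $D=\infty$, stage 0 succeeds. By Lemma 1, the time is in all cases

$$O\left(1+\log\frac{n+1}{c(D)+1}\right).\tag{7}$$

Let $D_i$ be the level of $z_i$ with respect to the rest of Z, and let $c'(j)=\#\{i:D_i=j\}$. Removing the test sample lowers the level of at most one other point. Indeed, suppose that it lowered $D_a\le D_b$ with $a\ne b$. It would share $D_a$ letters with both $z_a$ and $z_b$, so these two would still share $D_a$ letters.

Consequently $c(D)+1\ge\max(1,c'(D)-1)\ge c'(D)/2$. The average of (7) is therefore $O(1+H(D_I\mid u))$, where H denotes Shannon entropy.

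It remains to compare $D_I$ with $M_I$. Let $R_i$ be the nearest neighbor distance of $z_i$ after (3), and let $\lambda_i=\max_{j\ne i}\lambda(z_i,z_j)$. If $R_i=0$, then $M_i=-\infty$ and $D_i=\infty$. Otherwise $\lambda_i\ge dj$ forces $R_i\le\sqrt d\,2^{-j}$, while the random shift gives $P\{\lambda_i<dj\}\le dR_i2^j$. Hence

$$E\,|\lambda_i-d\log(1/R_i)|=O(1).$$

Also $\log(1/R_i)=\log(4W)-M_i\log L+O(\log L)$, and $g\ge(\log L)/3$. So $D_I$ is a fixed function of $M_I$ plus an integer error of bounded mean absolute value. Such an error has bounded entropy. Thus $H(D_I\mid u)\le H(D_I)\le\hat H+O(1)$. ∎

*Theorem 1:* Fix d. The structure of Section II takes O(n) words and is built without knowledge of μ or k. If $q,x_1,\dots,x_n$ are independent with any common Borel law μ, it finds the exact k nearest neighbors in expected time $O(k+H_n(\mu))$.

*Proof:* By exchangeability and Lemmas 2 and 3, the expected time is $O(k+E\hat H)$. Let π be the law of M and $\hat\pi$ the empirical law of the $M_i$. Gibbs' inequality with the law $(\pi+\hat\pi)/2$ gives

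$$\hat H\le1+\frac1{n+1}\sum_i\min\left\{\log(n+1),\log\frac1{\pi(M_i)}\right\}.$$

Each $M_i$ has law π, so $E\hat H\le H_n(\mu)+2$. ∎

To estimate $H_n$, we use the following inequality, valid for any probability law Q:

$$H_n(\mu)\le1+E\min\{L,\log(1/Q(M))\}.\tag{8}$$

It holds because $E\log^+(Q(M)/\pi(M))\le E[Q(M)/\pi(M)]\le1$.

*Theorem 2:* If μ has density f on $\mathbb R^d$, then $H_n(\mu)=O(1+\Lambda(f))$. The expected time in Theorem 1 is therefore $O(k+\Lambda(f))$, uniformly in n and f.

*Proof:* Let $\theta\ge2$. The balls of radius $(n\theta^2)^{-1/d}$ about the training samples have total volume $O(\theta^{-2})$. Hence

$$P\{nR^d\le\theta^{-2}\}\le P\{f(X)>\theta\}+O(1/\theta).\tag{9}$$

Cover $[-\theta,\theta]^d$ by $O(1+n/\theta)$ cubes of diameter $(\theta^{d+1}/n)^{1/d}$. A cube of mass p contains q and no training sample with probability $p(1-p)^n\le1/n$. Hence

$$P\{nR^d>\theta^{d+1}\}\le P\{\|X\|_\infty>\theta\}+O(1/\theta+1/n).\tag{10}$$

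Put $Y=|\log(nR^d)|$ and take $\theta=2^{2^t}$. Then

$$P\{Y>(d+1)2^t\}\le2G(t)+O(2^{-2^t}+1/n).$$

Let $M^0=\lfloor-L/(d\log L)\rfloor$, so that $|M-M^0|\le1+Y/\log L$. Take $Q(j)$ proportional to $(1+|j-M^0|)^{-2}$, and let $T=\lceil\log\log L\rceil$. Then

$$\log(1/Q(M))\le O(1)+2\,\#\{t\ge T:Y>(d+1)2^t\}.$$

By (8), $H_n(\mu)\le O(1)+4\sum_{t=T}^{T+\lceil L\rceil}G(t)$. The three windows of (2) that start at $T$, $2^T$ and $2^{2^T}$ cover this sum. ∎

In particular,

$$\Lambda(f)\le\sum_{t\ge1}G(t)\le E\log\log\max(f(X),\|X\|_\infty,2).\tag{11}$$

So the expected time is O(k), with a constant depending on f, for every normal density and for every density of finite entropy on a cube. Neither continuity nor a positive lower bound is needed.

## IV. Lower Bounds and Conclusions

Fix an integer $C\ge1$. A *scheme* stores n training samples in at most $nL^C$ records. Each record is a word of at most CL bits or a copy of one sample. Its preprocessing sees the samples but is not told μ. Its search reads records adaptively and always returns the index of a nearest neighbor. The two steps may share random numbers independent of the data, and any measurable computation is free.

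Let $\operatorname{cost}_n(\mu)$ be the expected number of distinct records read. The structure of Section II is a scheme, for suitable C. Constants may now depend on C as well as d, and n is large.

*Predecessor search:* We use the following theorem of Pătraşcu and Thorup, proved in [10] and extended in [11] to randomized search with bounded error. Store m keys of ℓ bits in S words of $w\ge\ell$ bits. Put $\lg x=\lceil\log(x+2)\rceil$ and $a=\lg(S/m)+\lg w$. Finding the predecessor of a given key requires a number of probes of the order of

$$\min\left\{\log_wm,\ \lg\frac{\ell-\lg m}{a},\ \frac{\lg(\ell/a)}{\lg\left(\frac a{\lg m}\lg\frac\ell a\right)},\ \frac{\lg(\ell/a)}{\lg\left(\lg\frac\ell a\big/\lg\frac{\lg m}a\right)}\right\}.\tag{12}$$

Let m be the largest power of two not exceeding $n/L^{2C+4}$. Let $\ell=\log m+b$ with $1\le b\le L$, and take $w=O(L)$ and $S=mL^{O(1)}$. Then $a=\Theta(\log L)$, and all terms of (12) except the second are $\Omega(\log L)$.

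By the minimax theorem, there is a random pair (A, y), consisting of a set of m keys and a query key, with the following property. Every deterministic structure that errs on it with probability at most 1/3 needs

$$\Omega(\log(b/\log L))-O(1)\tag{13}$$

probes. Let ν be the conditional law of y given A. Call a key *light* if it is outside A and its ν-probability is at most $1/(nL)$.

*Placing keys in space:* The first $\log m$ bits of a key name its *bucket*. Call the other bits $y_1,\dots,y_b$. Put $\beta=8d$.

A *layout* consists of lengths $\delta_0,\dots,\delta_{b+1}$ with $\delta_{i+1}\le\delta_i/\beta$, and one center for each bucket, the centers being at least $\delta_0$ apart. A key y whose bucket has center c receives the cube $Q_y$ of side $\delta_{b+1}$ with lowest corner $c+(\sum_iy_i\delta_i,0,\dots,0)$. Let $U_y$ be the uniform law on $Q_y$.

Summing geometric series gives three facts. Each cube lies within $2\delta_1$ of its center. If two keys of one bucket first differ at $y_i$, all distances between their cubes lie in $(\delta_i/2,2\delta_i)$. A cube has diameter at most $\delta_b/8$. Within a bucket, then, a longer common prefix means a smaller distance.

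*Lemma 4:* Fix a scheme, a layout, and a list of at most $n^3$ probability laws. Let μ be a random mixture of the listed laws, which may depend on A. Suppose that the following always hold:

a) $\mu(Q_y)\ge L^2/n$ for every $y\in A$;

b) within $4\delta_1$ of each center, the mass outside the cubes is at most $1/(nL)$.

Let $t(y)$ be the mean number of records read when the training samples have law μ and the test sample has law $U_y$. Then $E\sum_{y\text{ light}}\nu(y)t(y)$ is at least (13).

*Proof:* We turn the scheme into a predecessor structure for A. The shared randomness contains one independent draw from each listed law for each $i\le n$. Given A, the preprocessing draws μ, chooses a mixture component for each i, and takes the corresponding draw as $x_i$. It then builds the records of the scheme. A copy of $x_i$ is stored as i and the name of its component, which takes O(L) bits.

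We add three tables, of O(nL) words in all.

- A perfect hash table [20] holds the answers for the keys that are not light. There are at most $m+nL$ of them.
- An array marks the buckets containing no key of A and holds their answers.
- For each sample lying in a cube $Q_{y'}$, we store $y'$ and its answer. For each bit position i, we also store the answer for the least key that first differs from $y'$ at i.

A query y not settled by the first two tables is answered by running the scheme on a point drawn from $U_y$. By a) and b), two things hold with probability $1-o(1)$. Every key of A has a sample in its cube. Every sample within $4\delta_1$ of the center of y lies in a cube.

In that event, the nearest neighbor lies in a cube $Q_{y'}$, and $y'$ shares at least as long a prefix with y as any key of A does. If $y'\ne y$ and they first differ at position i, no key of A begins with the first i bits of y. In either case the third table gives the predecessor of y.

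The expected number of probes is at most $O(1)+E\sum_{y\text{ light}}\nu(y)t(y)$. Stop after ten times this many probes. The error probability is at most $1/10+o(1)$. Fixing the random choices gives a deterministic structure to which (13) applies. ∎

*Theorem 3:* Fix d and C. For all large n, every scheme, and every probability law π on at most $L^C$ integers, there is a distribution μ with a density such that

1) the law of M is within total variation $O(L^{-1/2})$ of π;

2) $H_n(\mu)\le H(\pi)+O(1)$;

3) $\operatorname{cost}_n(\mu)\ge\Omega(H(\pi))-O(1)$.

*Proof:* List the support as $j_1,\dots,j_s$, in order of nonincreasing probability. Put $\alpha_K=K(\pi(j_K)-\pi(j_{K+1}))$, with $\pi(j_{s+1})=0$. Then π is the mixture, with weights $\alpha_K$, of the uniform laws on $\{j_1,\dots,j_K\}$. Gibbs' inequality, with weight $1/(2r^2)$ on $j_r$, gives

$$H(\pi)\le1+2\sum_K\alpha_K\log K.\tag{14}$$

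Retain the $K\ge2$ with $\alpha_K\ge1/(sL)$. The others contribute o(1) to (14).

For each retained K, put

$$K'=\min(\lfloor K/2\rfloor,\lfloor\sqrt L\rfloor),\qquad g'=\lfloor\log L/\log\beta\rfloor-1,\qquad b=K'g'.$$

Draw A, with its law ν, for this b, independently for different K. Sort $j_1,\dots,j_K$ in decreasing order. Take the $\lfloor K/2\rfloor$ runs of $K'$ consecutive members that start at positions $1,\dots,\lfloor K/2\rfloor$.

Each run defines a layout. A member j of the run contributes the lengths $L^{j+1}\beta^{-i}$, $1\le i\le g'$, to the sequence $\delta_1,\dots,\delta_b$. Keys of one bucket that first differ at one of these $g'$ bits are at a distance of magnitude j. Give every layout belonging to K the measure

$$\frac{\alpha_K}K\left(\sum_{y\text{ light}}\nu(y)U_y+\frac1{mL}\sum_{y\in A}U_y\right).\tag{15}$$

The total mass so assigned is at most $(1+1/L)/2$. Place the layouts, and the filler cubes defined below, at fixed positions whose separation greatly exceeds all lengths in the construction.

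Call a test sample *regular* if it lies in the cube of a light key, that cube has no training sample, and its bucket has one. The three ways in which a test sample can lie in a layout without being regular have total probability at most $1/L+1/L+s^2m/n=O(1/L)$.

For a regular test sample, M is a member of the run. The probability of being regular in a given layout, with M the ith member of its run, is the same for all layouts of K. These probabilities sum over i to at most $\alpha_K/K$. A given j occupies different positions in different runs, so the layouts of K contribute at most $\alpha_K/K$ to it. Summing over K gives

$$\sigma_j:=P\{q\text{ is regular and }M=j\}\le\pi(j).$$

Divide the unassigned mass into amounts $\varphi_j$ proportional to $\pi(j)-\sigma_j$. Then $\sigma_j+\varphi_j\le\pi(j)$, and the total deficit is O(1/L). Spread $\varphi_j$ uniformly on a filler cube of volume $\lceil n\varphi_j\rceil L^{d(j+1/2)}$. This completes μ.

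The fillers with $n\varphi_j<L^d$ have total mass O(1/L). For a test sample in any other filler, comparison of volumes gives

$$P\{R<L^j\}=O(L^{-1/2}),\quad P\{R<L^{j-1}\}=O(1/L),\quad P\{R\ge L^{j+1}\}\le e^{-\Omega(\sqrt L)}.$$

This proves 1). It also proves 2), by (8) with $Q(j)=(\pi(j)+\pi(j+1))/2$. Both hold for every outcome of the sets A.

Finally, μ is a mixture from a fixed list of at most $n^3$ uniform laws. Condition a) holds because $\alpha_K/(KmL)\ge L^2/n$, and b) is trivial. Since $K\le L^C$, we have $\log(b/\log L)\ge(\log K)/(2C)-O(1)$. The layouts of K have total weight $\lfloor K/2\rfloor\alpha_K/K\ge\alpha_K/3$. Lemma 4 and (14) now give 3) on average over the sets A, and hence for some outcome. ∎

A method for k neighbors yields one for the nearest after k further reads of samples. It also needs time k to report its output. So the bound $k+H_n(\mu)$ is optimal in the sense of Theorem 3 for every k.

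A *rearrangement* of a density f on $[0,1]^d$ is a density $f'$ on the same cube such that $\{f'>\theta\}$ and $\{f>\theta\}$ have equal volume for all θ. Rearrangement preserves Λ, and it preserves every condition of the form $\int\Phi(f)<\infty$.

*Theorem 4:* Fix d and C. For every density f on $[0,1]^d$ and every scheme,

$$\sup_{f'}\ \sup_n\ \operatorname{cost}_n(f')\ge\Omega(\Lambda(f))-O(1),\tag{16}$$

where $f'$ ranges over the rearrangements of f. If $\Lambda(f)=\infty$, then for any countable family of schemes, with any values of C, there is one rearrangement on which every scheme in the family has $\sup_n\operatorname{cost}_n=\infty$. In particular, this holds for the family of all schemes given by finite programs.

*Proof:* Windows with bounded T contribute O(1) to (2), so let T be large. Put $L=2^{2^T}$, $n=2^L$ and $\theta_t=2^{2^t}$. For $T\le t\le2^T$, let $E_t=\{\theta_t<f\le\theta_{t+1}\}$, omitting the upper limit when $t=2^T$. Let $p_t$ be the mass of $E_t$ and $v_t\le p_t/\theta_t$ its volume. Then

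$$\sum_{t=T}^{2^T}G(t)=\sum_tp_t\,(t-T+1).\tag{17}$$

Retain the t with $\sqrt{\theta_t}\ge L^{2C+8}$ and $p_t\ge2/L$. Since $\theta_t=L^{2^{t-T}}$ and $t\le\log L$, the others contribute O(1) to (17).

Let E be the union of the retained sets. Let V be a subcube of volume 1/L, and put $F=E\cup V$. Since E has volume at most $L^{-2}$, the mean value η of f on $V\setminus E$ is at most 2L.

For each retained t, let b be the largest integer with $\beta^{d(b+1)}\le\sqrt{\theta_t}$. Then $1\le b\le L$ and $\log(b/\log L)=t-T-O(1)$. Use the layout with $\delta_i=(nL^3)^{-1/d}\beta^{-i}$. There are at most $m\log L\le n$ centers in all, so we may place them at the midpoints of disjoint cubes of side $\delta_0$ inside V.

Draw A independently for each t. Let $\gamma_t$ be the probability density that is constant on each $Q_y$, gives mass $\nu(y)/2$ to each light key, and divides the rest equally among the keys of A. No cube has mass above 1/m, so

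$$\gamma_t\le\frac{nL^3}m\,\beta^{d(b+1)}\le\theta_t.\tag{18}$$

Define a density $\bar f$ by

$$\bar f=f\ \text{ outside }F,\qquad\bar f=\eta+\sum_t(p_t-\eta v_t)\gamma_t\ \text{ on }F.\tag{19}$$

Here $p_t-\eta v_t\ge p_t/2\ge1/L$. The density $\bar f$ is a mixture from a fixed list: the $U_y$, the uniform law on F, and f conditioned outside F. Condition a) holds because each key of A has mass at least $1/(2mL)$. Condition b) holds because $\eta\delta_0^d\le1/(nL)$. By Lemma 4 and (17), some outcome of the sets A gives

$$\operatorname{cost}_n(\bar f)\ge\Omega\left(\sum_{t=T}^{2^T}G(t)\right)-O(1).\tag{20}$$

We next replace $\bar f$ by a rearrangement of f. Partition F into the cubes $Q_y$ and one remaining part. In a cube of layout t, set aside volume $v_t\int_{Q_y}\gamma_t$. This is possible because $v_t\gamma_t\le1$ by (18). Fill that volume with values distributed as those of f on $E_t$. Fill what remains of each part with values distributed as those of f on $V\setminus E$. The result $f_1$ is a rearrangement of f that agrees with f outside F. Its mean on each part is the value of $\bar f$ there.

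Identify each part, up to null sets and preserving measure, with an interval. Cut the interval into N equal pieces, permute the pieces at random, and rotate each cyclically by an independent uniform amount. This carries $f_1$ to a random rearrangement.

As $N\to\infty$, the probability that two of n + 1 draws from $f_1$ share a piece tends to zero. When no two do, the images of the draws in F are uniform in their parts, conditioned only on occupying distinct pieces. The joint law of the n + 1 images therefore tends in total variation to that of independent draws from $\bar f$. At most $nL^C$ records are read, so the expected costs converge as well. Hence some rearrangement that agrees with f outside F satisfies (20). This proves (16).

Now let $\Lambda(f)=\infty$. The rearrangements of f form a closed subset $\mathcal R$ of the Banach space of integrable functions, and each $\operatorname{cost}_n$ is continuous on $\mathcal R$. For a given scheme and integer N, the set

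$$\{f'\in\mathcal R:\operatorname{cost}_n(f')\le N\text{ for all }n\}$$

is therefore closed. It has empty interior in $\mathcal R$. To see this, apply the construction to any $f'\in\mathcal R$ along a sequence $T\to\infty$ for which (17) tends to infinity. The costs tend to infinity. The change in norm is at most $2\int_Ff'$, which tends to zero because F has volume at most 2/L. By Baire's theorem, countably many such sets cannot cover $\mathcal R$. ∎

In conclusion, the independence from the distribution that was sought in [1] holds in full for the geometric part of the search, which takes O(k) expected time under every law. The remaining work is to find the scale of the nearest neighbor distance, and its cost is bounded by the entropy (1). For a density on the unit cube, constant expected time is attainable on all its rearrangements if and only if $\Lambda(f)<\infty$. Linear storage then suffices, and a polylogarithmic factor more does not enlarge the class.

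We have not optimized the dependence on d. The lower bounds concern methods that are not told the distribution. For laws of M with more than polylogarithmically many values, we do not know whether Theorem 1 is tight.

## References

[1] B. S. Kim and S. B. Park, "A fast k nearest neighbor finding algorithm based on the ordered partition," *IEEE Trans. Pattern Anal. Machine Intell.*, vol. PAMI-8, pp. 761–766, 1986.

[2] J. L. Bentley, B. W. Weide, and A. C. Yao, "Optimal expected-time algorithms for closest point problems," *ACM Trans. Math. Software*, vol. 6, pp. 563–580, 1980.

[3] L. Devroye, *Lecture Notes on Bucket Algorithms*. Boston: Birkhäuser, 1986.

[4] D. Belazzougui, A. C. Kaporis, and P. G. Spirakis, "Random input helps searching predecessors," arXiv:1104.4353, 2011.

[5] L. Croquevielle, G. Yang, L. Liang, A. Hadian, and T. Heinis, "Beyond logarithmic bounds: Querying in constant expected time with learned indexes," in *Proc. ICDT*, 2025.

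[6] K. L. Clarkson, "Nearest neighbor queries in metric spaces," *Discrete Comput. Geom.*, vol. 22, pp. 63–93, 1999.

[7] T. M. Chan, "Closest-point problems simplified on the RAM," in *Proc. SODA*, 2002.

[8] P. Bose, K. Douïeb, V. Dujmović, J. Howat, and P. Morin, "Fast local searches and updates in bounded universes," *Comput. Geom.*, vol. 46, 2013.

[9] P. Bose, R. Fagerberg, J. Howat, and P. Morin, "Biased predecessor search," arXiv:1707.01182, 2017.

[10] M. Pătraşcu and M. Thorup, "Time-space trade-offs for predecessor search," in *Proc. STOC*, 2006; arXiv:cs/0603043.

[11] M. Pătraşcu and M. Thorup, "Randomization does not help searching predecessors," in *Proc. SODA*, 2007.

[12] M. Waldvogel, G. Varghese, J. Turner, and B. Plattner, "Scalable high speed IP routing lookups," in *Proc. SIGCOMM*, 1997.

[13] D. Belazzougui, P. Boldi, R. Pagh, and S. Vigna, "Monotone minimal perfect hashing: Searching a sorted table with O(1) accesses," in *Proc. SODA*, 2009.

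[14] J. L. Bentley, "K-d trees for semidynamic point sets," in *Proc. 6th Symp. Comput. Geom.*, 1990.

[15] C. J. Stone, "Consistent nonparametric regression," *Ann. Statist.*, vol. 5, pp. 595–620, 1977.

[16] P. B. Callahan and S. R. Kosaraju, "A decomposition of multidimensional point sets with applications to k-nearest-neighbors and n-body potential fields," *J. ACM*, vol. 42, pp. 67–90, 1995.

[17] S. Har-Peled, *Geometric Approximation Algorithms*. Providence, RI: Amer. Math. Soc., 2011.

[18] T. Hagerup and T. Tholey, "Efficient minimal perfect hashing in nearly minimal space," in *Proc. STACS*, 2001.

[19] G. N. Frederickson, "An optimal algorithm for selection in a min-heap," *Inform. Comput.*, vol. 104, pp. 197–214, 1993.

[20] M. L. Fredman, J. Komlós, and E. Szemerédi, "Storing a sparse table with O(1) worst case access time," *J. ACM*, vol. 31, pp. 538–544, 1984.
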